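# A Short Deterministic Proof of the $O(\log n)$-Approximation for the $p$-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahn, Raghvendra, Saarinen and Shirzadian (2025) showed that the $p$-Wasserstein distance between two distributions on $n$ points of a metric space can be approximated within a factor of $O(\log n)$ in $O(n^2\log U\log\Delta\log n)$ time. Here $\log U$ is the bit-length of the probabilities and $\Delta$ is the spread. Their proof combines $p$ random tree embeddings with a dynamic closest pair data structure. We give a proof that replaces both by one greedy loop. Every point starts as its own hub. We repeatedly close the hub of smallest load, move its points to their nearest open hubs, and double their weights. Each point visits only $O(\log n)$ hubs, and routing the mass through the visited hubs loses a factor of at most $8\log_2 n$. The algorithm is deterministic and runs in $O(n^2\log U\log n)$ time for every real $p\ge1$. The only external result in the proof is Dijkstra's shortest path algorithm.

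## 1. Introduction

Consider probability distributions $\mu$ and $\nu$ whose supports $A$ and $B$ are finite subsets of a space with metric $\mathrm d(\cdot,\cdot)$, and put $n=|A|+|B|$. A *transport plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. For a real number $p\ge1$, its cost is

$$
w_p(\sigma):=\Big(\sum_{a\in A,\,b\in B}\sigma(a,b)\,\mathrm d(a,b)^p\Big)^{1/p}.
$$

The least cost of a plan is the *$p$-Wasserstein distance* $W_p(\mu,\nu)$. A plan of cost at most $\alpha W_p(\mu,\nu)$ is an *$\alpha$-approximation*.

We take the probabilities to be integer multiples of $1/U$, where $U\ge2$. Other encodings are covered by the remark at the end of Section 3. The *spread* $\Delta$ is the diameter of $A\cup B$ divided by its smallest positive distance. Logarithms in running times are read as being at least $1$. Distance queries and arithmetic operations, including $p$th powers and roots, take unit time.

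**Exact Algorithms:** Computing $W_p$ is a minimum-cost flow problem on the complete bipartite graph between $A$ and $B$. Classical scaling algorithms solve it with $\tilde O(n)$ shortest path searches (Edmonds and Karp, 1972; Orlin, 1993). Each search takes quadratic time because the graph is dense. The difficulty is to use the metric to make the searches cheaper, even though the cost $\mathrm d(\cdot,\cdot)^p$ need not satisfy the triangle inequality.

**Relative Approximations:** The main theorem of Lahn et al. (2025, Theorem 1.1) gives an $O(\log n)$-approximation in $O(n^2\log U\log\Delta\log n)$ time. Their approximation factor holds in expectation, and their time bound treats $p$ as a constant. The proof has three parts. It bounds the $p$th moment of the minimum distance in $p$ independent trees of Fakcharoenphol et al. (2003). It builds a dynamic weighted bichromatic closest pair structure for that distance. It then uses this structure within the scaling algorithm of Atkinson and Vaidya (1995).

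Two later papers reduce the problem to minimum-cost flow on a sparse graph. Agarwal et al. (2026) obtain a $(4+\varepsilon)$-approximation in $O(n^2+(n^{3/2}\varepsilon^{-1}\log n\log\Delta)^{1+o(1)}\log U)$ time with high probability. Andoni et al. (2026) obtain subquadratic algorithms for metrics that support fast approximate nearest neighbor search. These results go beyond the theorem considered here. They rely on randomized clustering at many distance scales and on the almost-linear time flow solver of Chen et al. (2022).

**Hubs and Distance Oracles:** The distance oracle of Thorup and Zwick (2005) gives each point a list of hubs, of expected length $O(\log n)$, such that any two points have a common hub with detour factor $O(\log n)$. Filtser (2022, Theorem 21) states this in terms of two-hop spanners. Combining these lists with a flow algorithm is another route to the theorem, and it is the closest to ours. That route needs a sampled hierarchy of subsets, pivots and bunches at each level, and a probabilistic size bound. Removing the randomness takes a further argument (Roditty et al., 2005; Yan, 2025).

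### 1.1. Our Results

We prove the following form of the theorem of Lahn et al.

**Theorem 1.1.** *For every metric $\mathrm d(\cdot,\cdot)$ and every real $p\ge1$, a deterministic algorithm computes, in $O(n^2\log U\log n)$ time, a transport plan $\sigma$ between $\mu$ and $\nu$ such that*

$$
W_p(\mu,\nu)\le w_p(\sigma)\le(8\log_2 n)\,W_p(\mu,\nu).
$$

This implies their statement. Moreover, both guarantees hold in the worst case, and neither depends on $p$ or $\Delta$. Their separate additive result for the RPW distance is not treated here.

The simplification lies in the construction of the hubs. It uses no trees, distance scales, sampling or closest pair structure. Its analysis consists of one telescoping product (Lemma 2.1) and one chain of triangle inequalities (Lemma 2.2). What remains is a flow problem with $O(n\log n)$ arcs. Because one hub is shared by all points, we can solve it by routing the binary digits of the masses to and from that hub, largest first. We prove this step in full as well.

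**Earlier Ideas:** Up to ties, our hub lists are the least-element lists of Cohen (1997), taken for a greedily chosen order in place of a random one. Cohen et al. (2013) used the random version to estimate distances. Lemma 2.2 adapts the stretch argument of Thorup and Zwick (2005). Closing centers one at a time is the reverse greedy scheme studied for $k$-medians by Chrobak et al. (2006), and doubling weights to bound a maximum count follows Welzl (1988). Transport through an intermediate layer of points appears, for example, in Papadakis (2019). Section 3 specializes the scaling method of Edmonds and Karp (1972). Our contribution is the weighted closing rule of Section 2.1, for which we know no earlier source, and the short proof that it yields.

## 2. A Hub Based Network

Section 2.1 gives every point a short list of hubs. Section 2.2 shows that a cheapest flow through these hubs yields the plan promised by Theorem 1.1. Throughout, let $X=A\cup B$ and $k=2\log_2 n$.

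### 2.1. Hub Lists

At the start, every point of $X$ is an *open hub*. Each point $u\in X$ is assigned to itself and has weight $1$. The *load* of an open hub is the total weight of the points assigned to it. While more than one hub is open, perform the following *round*:

1. Close an open hub of smallest load.
2. *Move* each point assigned to it to that point's nearest open hub, and double the weight of each moved point.

Ties are broken arbitrarily. Closing a hub does not remove any point from $X$, so between rounds every point is assigned to one of its nearest open hubs.

Let $L(u)$ be the set of hubs to which $u$ is ever assigned. The last open hub $r$, which we call the *root*, belongs to every list $L(u)$.

**Lemma 2.1.** *Every point $u$ moves at most $k$ times, and so $|L(u)|\le k+1$. All the lists can be computed in $O(n^2\log n)$ time.*

*Proof.* When $m$ hubs are open, the smallest load is at most a $1/m$ fraction of the total weight. The round therefore multiplies the total weight by at most $(m+1)/m$. Since $|X|\le n$, the final total weight is at most

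$$
n\prod_{m=2}^{n}\frac{m+1}{m}=\frac{n(n+1)}2\le n^2=2^k .
$$

A point that moves $t$ times has weight $2^t$, so $t\le k$.

There are fewer than $n$ rounds, and in each the loads are computed from scratch in $O(n)$ time. There are at most $nk$ moves, and each needs one $O(n)$-time scan of the open hubs. $\square$

**Lemma 2.2.** *Any two points $a,b\in X$ have a common hub $h\in L(a)\cap L(b)$ such that $\mathrm d(a,h)$ and $\mathrm d(b,h)$ are both at most $2k\,\mathrm d(a,b)$.*

*Proof.* If $a=b$, take $h=a$. Otherwise, consider the first round that ends with $a$ and $b$ assigned to the same hub, and call this hub $h$. Such a round exists because both points finish at $r$.

Suppose that $a$ moves from $x$ to $x'$ in this round or an earlier one. At the start of that round, $b$ is assigned to a hub $z\ne x$. Both hubs are open at that time, so $\mathrm d(b,z)\le\mathrm d(b,x)$. The hub $z$ stays open, so $\mathrm d(a,x')\le\mathrm d(a,z)$. Hence

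$$
\mathrm d(a,x')\le\mathrm d(a,b)+\mathrm d(b,z)\le\mathrm d(a,b)+\mathrm d(b,x)\le2\,\mathrm d(a,b)+\mathrm d(a,x).
$$

Thus the distance from $a$ to its hub, which starts at $0$, grows by at most $2\,\mathrm d(a,b)$ in each of these moves. By Lemma 2.1 there are at most $k$ of them, so $\mathrm d(a,h)\le2k\,\mathrm d(a,b)$. The same argument applies to $b$. $\square$

### 2.2. Routing Through Hubs

Define a directed graph $G$ whose vertices form three layers, which are disjoint copies of $A$, $X$ and $B$. The middle layer holds the hubs. The arcs are:

- $(a,h)$, of cost $c(a,h)=\mathrm d(a,h)^p$, for each $a\in A$ and $h\in L(a)$;
- $(h,b)$, of cost $c(h,b)=\mathrm d(h,b)^p$, for each $b\in B$ and $h\in L(b)$.

By Lemma 2.1, $G$ has at most $2n$ vertices and at most $n(k+1)$ arcs.

A *flow* is a nonnegative function $f$ on the arcs, and its cost is $c(f)=\sum_e c(e)f(e)$. It is a *transport flow* if its net outflow is $\mu(a)$ at each $a\in A$, $-\nu(b)$ at each $b\in B$, and $0$ at each hub.

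**Lemma 2.3.** *Given a minimum-cost transport flow $f$, one can compute in $O(n^2\log n)$ time a transport plan $\sigma$ with $w_p(\sigma)\le4k\,W_p(\mu,\nu)$.*

*Proof.* Take an optimal transport plan, and send the mass that it assigns to each pair $(a,b)$ through the hub given by Lemma 2.2. The result is a transport flow, so

$$
c(f)\le2\,(2k)^p\,W_p(\mu,\nu)^p. \tag{1}
$$

Extend $f$ by zero to missing arcs, and let $F(h)=\sum_a f(a,h)=\sum_b f(h,b)$ be the flow through hub $h$. Define

$$
\pi(a,h,b)=\frac{f(a,h)\,f(h,b)}{F(h)},\qquad \sigma(a,b)=\sum_h\pi(a,h,b),
$$

where $\pi(a,h,b)=0$ if $F(h)=0$. Then $\sum_b\pi(a,h,b)=f(a,h)$ and $\sum_a\pi(a,h,b)=f(h,b)$, so $\sigma$ has marginals $\mu$ and $\nu$. By the triangle inequality, the convexity of $t\mapsto t^p$, and (1),

$$
w_p(\sigma)^p\le2^{p-1}\sum_{a,h,b}\pi(a,h,b)\big(\mathrm d(a,h)^p+\mathrm d(h,b)^p\big)=2^{p-1}c(f)\le(4k)^p\,W_p(\mu,\nu)^p .
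$$

Each value $\sigma(a,b)$ is a sum over the at most $k+1$ hubs of $L(a)$, which gives the time bound. $\square$

## 3. An $O(\log n)$-Approximation Algorithm

It remains to find a minimum-cost transport flow in $G$. This step is classical and does not use the metric. We derive it from the following fact.

> *In a directed graph with $N$ vertices, $M$ arcs and nonnegative arc lengths, Dijkstra's algorithm finds the distances and a shortest path tree from a given source in $O(M+N\log N)$ time* (Fredman and Tarjan, 1987).

### 3.1. Primal-Dual Framework

Given a dual weight $y(v)$ for each vertex $v$ of $G$, the *slack* of an arc is $c_y(u,v)=c(u,v)+y(u)-y(v)$. We call a flow $f$ and dual weights $y$ *compatible* if every arc has nonnegative slack and every arc with positive flow has zero slack.

**Lemma 3.1.** *A transport flow $f$ that is compatible with some $y$ has minimum cost.*

*Proof.* Every transport flow $g$ satisfies

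$$
\sum_e c_y(e)g(e)=c(g)+\sum_{a\in A}y(a)\mu(a)-\sum_{b\in B}y(b)\nu(b).
$$

The left side is nonnegative, and it is zero for $g=f$. The last two sums do not depend on $g$. $\square$

The *residual graph* of a compatible pair $(f,y)$ contains every arc of $G$, with its slack as its length. It also contains the reverse of every arc with positive flow, with length $0$.

### 3.2. Routing the Binary Digits

Write each probability as a sum of distinct terms $2^j/U$, with integers $0\le j\le\log_2U$. Each term of $\mu(a)$ is a *request* to send that amount from $a$ to the root $r$ in the middle layer. Each term of $\nu(b)$ is a request to send that amount from $r$ to $b$.

Start with $f=0$ and $y=0$, and serve the requests in nonincreasing order of amount. To send an amount $\lambda$ from $s$ to $t$:

1. Run Dijkstra's algorithm from $s$ in the residual graph, and let $P$ be a simple shortest path to $t$.
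2. For each vertex $v$, add $\ell(v):=\min\{\mathrm{dist}(s,v),\mathrm{dist}(s,t)\}$ to $y(v)$, using the distances from step 1.
3. Increase $f$ by $\lambda$ on the arcs of $G$ that $P$ traverses forward, and decrease it by $\lambda$ on those that $P$ traverses in reverse.

The path $P$ always exists: the root lies in every list, so $(s,t)$ is itself an arc of $G$.

**Lemma 3.2.** *This procedure computes a minimum-cost transport flow in $O(n^2\log U\log n)$ time.*

*Proof.* The initial pair $(f,y)$ is compatible because the costs are nonnegative. We check that serving a request keeps $f$ nonnegative and the pair compatible.

All earlier amounts are integer multiples of $\lambda$, and hence so are all values of $f$. An arc traversed in reverse therefore carries at least $\lambda$, and $f$ stays nonnegative.

A residual arc $(u,v)$ of length $\rho$ satisfies $\ell(v)\le\ell(u)+\rho$, with equality if it lies on $P$. Step 2 adds $\ell(u)-\ell(v)$ to the slack of each arc $(u,v)$ of $G$. So all slacks remain nonnegative, and the arcs whose flow increases get slack zero. If $(u,v)$ already carried flow, then both of its directions had length $0$. In that case $\ell(u)=\ell(v)$, and its slack remains zero. The new pair is therefore compatible.

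A request raises the net outflow at $s$ by $\lambda$, lowers it at $t$ by $\lambda$, and changes it nowhere else. At the end, the net outflow is $\mu(a)$ at each $a\in A$, $-\nu(b)$ at each $b\in B$, $1-1=0$ at the root, and $0$ at every other hub. Thus $f$ is a transport flow, and it has minimum cost by Lemma 3.1.

There are at most $n(1+\log_2U)$ requests. Each takes $O(n\log n)$ time, since the residual graph has $O(n)$ vertices and $O(n\log n)$ arcs. $\square$

**Proof of Theorem 1.1.** Compute the hub lists (Lemma 2.1), find a minimum-cost transport flow in $G$ (Lemma 3.2), and convert it into a plan $\sigma$ (Lemma 2.3). The total time is $O(n^2\log U\log n)$. Since $\sigma$ is a transport plan, $w_p(\sigma)\ge W_p(\mu,\nu)$. By Lemma 2.3, $w_p(\sigma)\le4k\,W_p(\mu,\nu)=(8\log_2n)\,W_p(\mu,\nu)$. $\square$

**Remark:** Only Section 3.2 uses the encoding of the probabilities. Orlin (1993) solves the uncapacitated minimum-cost flow problem on $N$ vertices and $M$ arcs, with arbitrary supplies, in $O(N\log N\,(M+N\log N))$ time. Using his algorithm in place of Lemma 3.2 gives the same approximation in $O(n^2\log^2n)$ time, independent of $U$. In particular, Theorem 1.1 also holds when the probabilities are fractions with unrelated denominators of size at most $U$. In that case some positive probability is at most $2/n$, so $U\ge n/2$ and $\log n=O(\log U)$.

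## References

Agarwal, P. K., Chubet, O., Raghvendra, S., and Yao, K. A scalable constant-factor approximation algorithm for $W_p$ optimal transport. *ICLR*, 2026.

Andoni, A., Paez, M., Singal, K., and Zhang, T. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

Atkinson, D. S. and Vaidya, P. M. Using geometry to solve the transportation problem in the plane. *Algorithmica*, 13, 1995.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

Chrobak, M., Kenyon, C., and Young, N. E. The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, 97(2), 2006.

Cohen, E. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 1997.

Cohen, E., Delling, D., Fuchs, F., Goldberg, A. V., Goldszmidt, M., and Werneck, R. F. Scalable similarity estimation in social networks: closeness, node labels, and random edge lengths. *COSN*, 2013.

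Edmonds, J. and Karp, R. M. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2), 1972.

Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *STOC*, 2003.

Filtser, A. Labeled nearest neighbor search and metric spanners via locality sensitive orderings. arXiv:2211.11846, 2022.

Fredman, M. L. and Tarjan, R. E. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, 34(3), 1987.

Lahn, N., Raghvendra, S., Saarinen, E., and Shirzadian, P. Scalable approximation algorithms for $p$-Wasserstein distance and its variants. *ICML*, PMLR 267:32188–32205, 2025.

Orlin, J. B. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2):338–350, 1993.

Papadakis, N. Approximation of Wasserstein distance with transshipment. arXiv:1901.09400, 2019.

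Roditty, L., Thorup, M., and Zwick, U. Deterministic constructions of approximate distance oracles and spanners. *ICALP*, 2005.

Thorup, M. and Zwick, U. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.

Welzl, E. Partition trees for triangle counting and other range searching problems. *SoCG*, 1988.

Yan, S. Lossless derandomization for undirected single-source shortest paths and approximate distance oracles. arXiv:2510.12598, 2025.
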